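# Adversarial Procurement with Private Costs: An Honest-Majority Barrier and the Rounds Needed to Cross It

Claude

*Autonomous unpublished manuscript*

## Abstract

A blockchain that outsources proofs pays its provers and suffers a penalty $C$ if no proof arrives. Bahrani, Neuder and Weinberg showed that when the proving cost is public, any constant fraction $\tau$ of honest provers keeps the loss at $O(\log C)$. They left open the case of private costs, where Byzantine provers manipulate bids as well as deliveries. We study this case for costs in $[1,C]$. We measure loss in multiples of the highest cost (or of a lower order statistic), and allow the protocol a secret lottery and $r$ rounds of proving.

In one round, logarithmic loss requires an honest majority. For fixed $\tau>1/2$ in large markets, a truthful auction achieves it with the optimal leading constant. For $\tau\le 1/2$, every mechanism with voluntary participation loses at least $\sqrt C/2$.

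For general $r$, fixed $\tau$, and at least a suitable constant times $\log C$ provers, the optimal loss is $\Theta(C^{1/(r+1)})$ when $\tau\le 1/(r+1)$. Above that threshold, a dominant-strategy mechanism has loss of the order of the $\lfloor r/k\rfloor$-fold iterated logarithm of $C$, where $k=\lfloor1/\tau\rfloor$. We prove a matching lower bound whenever $1/\tau$ is not an integer.

## 1 Introduction

Validity proofs let a few specialized machines do work that everyone else can check cheaply. A prover cannot make the network accept a false statement, but it can stall the network by not delivering. A protocol that buys proofs must therefore buy some redundancy.

Bahrani, Neuder and Weinberg [2] turned this into a mechanism design problem. There are $n$ provers, a fraction $\tau$ of whom are honest. Each proof costs $1$, and a liveness fault costs $C$. Their mechanism has worst-case loss $O(\log C/\tau)$. Unlike consensus, it works even when most participants are corrupt.

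**Prices have to be discovered.** That result assumes the protocol knows what a proof costs. In a prover market, costs vary with hardware and workload, and the protocol learns them from bids. The authors of [2] identify this extension as future work, noting that the adversary would then control bids too.

**Two opposite attacks.** Corrupt provers can bid high and collect an inflated price. They can also bid low, displace the honest provers, and deliver nothing. Suppose half of the bids are low and half are high. Either half might be the honest one, and a defense against one attack exposes the protocol to the other. A protocol with time for several attempts can try the low bidders first. But if failure raises the price, rational provers have a reason to cause failures.

**This paper.** We determine how these forces balance. Private costs bring back the honest-majority requirement, and extra proving rounds relax it at a precise rate.

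### 1.1 Summary of results

**With private costs and $r$ proving rounds, a large market admits logarithmic loss exactly when $\tau>1/(r+1)$.** Theorem 1 gives the optimal loss, measured in multiples of the highest cost. The table shows its order of growth for fixed $\tau$ and at least $D\ln C$ provers, where $D$ depends only on $\tau$. Here $\log^{(m)}$ is the $m$-fold iterated logarithm.

| | $r=1$ | $r=2$ | $r=3$ | $r=4$ |
|---|---|---|---|---|
| known cost, $0<\tau<1$ | $\log C$ | $\log^{(2)}C$ | $\log^{(3)}C$ | $\log^{(4)}C$ |
| private costs, $\frac12<\tau<1$ | $\log C$ | $\log^{(2)}C$ | $\log^{(3)}C$ | $\log^{(4)}C$ |
| private costs, $\frac13<\tau<\frac12$ | $C^{1/2}$ | $\log C$ | $\log C$ | $\log^{(2)}C$ |
| private costs, $\frac14<\tau<\frac13$ | $C^{1/2}$ | $C^{1/3}$ | $\log C$ | $\log C$ |

When $1/\tau$ is not an integer, private costs divide the number of useful rounds by $\lfloor1/\tau\rfloor$. If less than one round remains, the loss is polynomial.

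In our mechanisms, bidding truthfully and delivering when asked is a dominant strategy. The incentives therefore hold during an attack, whereas [2] requires equilibrium only in its absence. The matching lower bounds cover all randomized, interactive mechanisms in which honest provers do not lose money in expectation.

For one round we obtain more (Theorem 2): the exact number of honest provers needed, the optimal leading constant in large markets, and a lower bound that survives slashing.

Our mechanisms select provers by a secret lottery, while those of [2] let provers randomize for themselves. Theorem 9 shows that some such change is forced. With private costs, an incentive compatible mechanism of the latter kind has loss at least half of $\min\{C,a+1\}$, where $a$ is the number of corrupt provers.

### 1.2 Related work

The objective and the adversary come from [2], which treats one round and a known common cost. Garimidi, Neuder and Roughgarden [10] study blockchain procurement with heterogeneous costs. They seek decentralized allocations and do not model Byzantine bidders. Constantinescu and Wattenhofer [7] select a team from self-reported values when some reports are Byzantine, without payments or incentive constraints.

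Truthful procurement from unreliable suppliers is studied in [14, 15, 8], and the last two papers allow redundant and sequential hiring. Failures there are stochastic, and no adversary coordinates bids with defaults. Solution concepts that mix rational and Byzantine players appear in [1]. We know of no earlier bounds for the objective of [2] with private costs.

We use several known ideas. Setting prices from a sample of excluded bidders comes from random-sampling auctions [12]. Our tickets are a form of cryptographic sortition [11], and doubling prices are standard in online bidding [6]. The lower bounds use indistinguishable executions, as in [9]. The roughly $1/\tau$ competing explanations of the bids recall list-decodable learning [5]. Iterated-logarithm trade-offs between rounds and error occur in communication complexity [4].

## 2 Model

**Setup.** The protocol needs one proof. There are $N$ provers, and prover $i$ has a private cost $c_i\in[1,C]$, where $C\ge2$. At most $a\ge1$ provers are corrupted. Fix $h\ge1$ with $n:=h+a\le N$. Put $\tau:=h/n$, and let $\bar c$ be the $n$-th smallest cost.

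The main case is $N=n$. Then $\tau$ is the honest fraction, as in [2], and $\bar c$ is the highest cost. Allowing $N>n$ lets the benchmark ignore any number of expensive provers.

**Design space.** There are $r$ rounds. Before each round, the protocol and the provers may exchange messages, publicly or privately, and may use private randomness. Messages are free and costs cannot be verified. In each round the provers decide simultaneously whether to deliver a proof. At the end, the protocol makes nonnegative payments, which may depend on everything it has seen, including its own coins.

A *mechanism* consists of such a protocol and a prescribed strategy $\sigma_i(c_i)$ for each prover, all measurable and defined on every history.

**Payoffs.** A prover's payoff is its payment minus $c_i$ for each delivery. The *protocol cost* is the sum of the payments, plus $C$ if no proof is ever delivered.

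**The adversary.** The adversary knows all costs. It may corrupt up to $a$ provers, at any time, and control them arbitrarily. It sees public messages and everything known to the provers it corrupts, but no other private information. Uncorrupted provers follow their prescribed strategies. An attack is *static* if the corrupted set is chosen at the start.

**Definition 1 (Loss and ratio).** The *loss* $\ell(M,\mathbf c)$ of a mechanism $M$ is the supremum, over attacks, of the expected protocol cost at the cost profile $\mathbf c$. The *ratio* of $M$ is $\sup_{\mathbf c}\ell(M,\mathbf c)/\bar c$.

**Prover incentives.** We use three conditions.

- A mechanism is *truthful* if $\sigma_i(c_i)$ maximizes prover $i$'s expected payoff against all strategies of the others.
- It is *voluntary* if every uncorrupted prover has nonnegative expected payoff, at every cost profile and under every static attack.
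- It is *voluntary without attacks* if this holds at every cost profile when nobody is corrupted.

Each condition implies the next, since a prover can always refuse to work. We write $\mathrm{OPT}_r$ for the infimum of the ratio over truthful $r$-round mechanisms.

## 3 Results

Three natural designs show where the difficulty lies. Take $N=n$.

**Example 1 (Hire the lowest bidder).** One corrupt prover underbids everyone and does not deliver. The loss is $C$.

**Example 2 (Trust a quantile).** Offer the $x$-th lowest bid as a price to a random sample of the $x-1$ lowest bidders. If $x-1\le a$, the adversary can fill the whole shortlist. If $x>h$, it can set the price. A safe $x$ exists only when $h\ge a+2$.

**Example 3 (Retry at a higher price).** Start at a low quantile, and raise the price after each failure. A prover who expects the others to fail can now gain by withholding its proof, or by overbidding to enter a later round.

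To state the main theorem, define
$$L_1(C)=\ln C,\qquad L_{m+1}(C)=\ln\bigl(1+L_m(C)\bigr).$$
For fixed $m$, the function $L_m$ is asymptotic to the $m$-fold iterated logarithm.

**Theorem 1 (Optimal ratio).** *Fix $\tau\in(0,1)$ and let $k=\lfloor1/\tau\rfloor$. There is a constant $D$ such that the following hold for all $C\ge2$, $r\ge1$ and $N\ge n\ge D\ln C$.*

*(a) If $r<k$, that is, $\tau\le1/(r+1)$, then $\mathrm{OPT}_r=\Theta\bigl(C^{1/(r+1)}\bigr)$.*

*(b) If $r\ge k$, then $\mathrm{OPT}_r=O\bigl(1+L_{\lfloor r/k\rfloor}(C)\bigr)$.*

*(c) If $r\ge k$ and $1/\tau$ is not an integer, then $\mathrm{OPT}_r=\Omega\bigl(1+L_{\lfloor r/k\rfloor}(C)\bigr)$.*

*All constants depend only on $\tau$. The lower bounds hold for every voluntary mechanism.*

Proof in Appendix A.8. Section 3.1 treats one round in detail. Sections 3.2 and 3.3 give the general upper and lower bounds, and Section 3.4 explains the need for a secret lottery.

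### 3.1 One round

**Definition 2 (Committee auction).** Assume $h\ge a+2$. Collect sealed bids in $[1,C]$. Shortlist the $h-1$ lowest bidders, and let $p$ be the $h$-th lowest bid. Secretly choose a uniformly random committee from the shortlist, of size
$$K=\min\left\{a+1,\ \left\lceil\frac{\ln(C/p)}{\ln((h-1)/a)}\right\rceil\right\}.$$
Notify the members privately, and pay $p$ to each member who delivers. Provers are told to bid their costs and to deliver if chosen.

Throughout, ties are broken by index and a missing bid counts as $C$.

**Theorem 2 (The honest-majority barrier).** *Let $r=1$.*

*(a) If $h\ge a+2$, the committee auction is truthful and has ratio at most*
$$\min\left\{a+1,\ 2+\frac{\ln C}{\ln((h-1)/a)}\right\}.$$

*(b) If $h=a+1$, every truthful mechanism has ratio at least $(C/48)^{1/3}$.*

*(c) If $h\le a$, every mechanism that is voluntary without attacks has ratio at least $\sqrt C/2$. If payments may be negative but always sum to at least $-B$, the ratio is at least $(1-B/C)\sqrt C/2$.*

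*(d) Fix $\tau>1/2$, and let $C\to\infty$ with $n/\ln C\to\infty$. Every mechanism that is voluntary without attacks has ratio at least*
$$(1-o(1))\,\frac{\ln C}{\ln(\tau/(1-\tau))}.$$
*In this limit the committee auction has the optimal leading constant.*

Proof in Appendix A.2.

**Remark 1 (Stake).** With a known cost, an aggregate slashable stake of $B=C/2$ makes the loss constant in large markets [2]. With private costs and no honest majority, the same stake leaves a one-round ratio of at least $\sqrt C/4$.

### 3.2 Truthful mechanisms for several rounds

We avoid the manipulation in Example 3 by giving each prover at most one offer, whose price and timing it cannot influence.

**Definition 3 (Ticket mechanism).**

1. *Pool.* Collect sealed bids $b_i\in[1,C]$. The $n$ lowest bidders form the pool. Let $\theta$ be the lowest bid outside the pool, or $C$ if $N=n$. Publish the pool and $\theta$.
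2. *Schedule.* Draw a set of pool members, the *pricers*, from a distribution that depends only on the pool. Their bids are opened and determine a public list of *offers* $(t,p,I)$. An offer has a round $t$, a price $p$ and an interval $I\subseteq[0,1]$, whose length is its *mass*. The intervals are disjoint.
3. *Tickets.* Every other pool member privately receives an independent uniform ticket $\xi_i\in[0,1]$.
4. *Delivery.* For each offer $(t,p,I)$, if no proof arrived before round $t$, then a prover with $\xi_i\in I$ and $b_i\le p$ is paid $\min\{p,\theta\}$ for delivering in round $t$.

There are no other payments. Between rounds, the protocol announces only whether a proof has arrived. Provers are told to bid their costs and to deliver exactly when they would be paid.

**Lemma 3 (Incentives and supply).** *(a) Every ticket mechanism is truthful. (b) Let $A$ be any set of at most $a$ provers such that everyone outside $A$ bids truthfully. At least $h$ pool members lie outside $A$ and have cost at most $\bar c$.*

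Proof in Appendix A.3.

**Lemma 4 (Cost of a schedule).** *Condition on the history through step 2. Let $G$ be a set of ticket holders who bid truthfully and have cost at most $z$. Suppose that at least $g+1$ of them stay uncorrupted however the adversary spends its remaining budget, where $g\ge0$. Let $Q_t$ be the total mass of offers in rounds before $t$ with price at least $z$. Then the expected protocol cost is at most*
$$\sum_{(t,p,I)} n\,p\,|I|\,e^{-gQ_t}+C\,e^{-gQ_{r+1}}.$$

Proof in Appendix A.4.

Our main mechanism climbs through $k$ quantiles of the bids. The highest of these prices that is at most $\bar c$ will be acceptable to many honest provers, although the protocol does not know which price that is.

**Definition 4 (Quantile ladder).** Assume $r\ge k=\lfloor1/\tau\rfloor$, and put
$$m=\lfloor r/k\rfloor,\qquad \delta=\tau-\frac1{k+1}>0,\qquad g=\frac{\delta n}2,\qquad w=\left\lceil\frac{32\ln(2C)}{\delta^2}\right\rceil.$$
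The pricers are $w$ independent uniform draws from the pool. Let $\hat F$ be the empirical distribution function of the $w$ sampled bids. Set
$$p_j=\min\left\{x:\hat F(x)\ge \tfrac j{k+1}\right\}\quad(1\le j\le k),\qquad p_{k+1}=C.$$
For each *rung* $j\le k$, define
$$x_{j,m}=\ln\frac{p_{j+1}}{p_j},\qquad x_{j,u-1}=\ln(1+x_{j,u})\quad(2\le u\le m),\qquad x_{j,0}=0.$$
For $1\le u\le m$, round $(j-1)m+u$ has one offer, with price $p_j$ and mass $2(x_{j,u}-x_{j,u-1})/g$.

**Theorem 5 (Ladder guarantee).** *If $r\ge k$ and $n\ge130\ln(2C)/\delta^3$, the quantile ladder is a ticket mechanism with ratio at most*
$$\frac{4k\,(1+L_m(C))+9}{\delta}.$$

Proof in Appendix A.5.

**Remark 2 (Redundancy follows the price gap).** The redundancy at rung $j$ is set by the ratio $p_{j+1}/p_j$. If it were set by $C/p_j$, an adversary who controls the whole rung could wait for its last and largest round and then collect payment for about $\ln C$ proofs. With our choice it collects $O(p_{j+1}/\delta)$ in expectation, which is affordable whenever $p_{j+1}\le\bar c$.

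Below the threshold, a schedule with no pricers is already optimal up to constants.

**Lemma 6 (Doubling prices).** *If $h\ge2+\log_2C$, some ticket mechanism has ratio at most $(8r/\tau+2)\,C^{1/(r+1)}$.*

Proof in Appendix A.6.

### 3.3 Lower bounds for several rounds

Split the provers into groups that claim geometrically increasing costs, each group large enough to contain $h$ honest provers. The protocol must rule out one group with high confidence before it can afford the next. Some group receives no more than its share of the rounds, and the adversary puts the honest provers there.

**Theorem 7 (Lower bounds).** *Consider any voluntary $r$-round mechanism.*

*(a) If $(r+1)h\le n$, its ratio is at least $C^{1/(r+1)}/(r+1)$.*

*(b) Let $q\le r$ be a positive integer and $\nu=\lfloor n/q\rfloor$. Suppose $\nu-h\ge2\ln C$, and put $\kappa=\ln\frac{2\nu}{\nu-h}$. Then its ratio is at least*
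$$\frac{\tau}{2\kappa q}\left(\frac{L_{\lfloor r/q\rfloor}(C)}{2q}-2\right).$$

Proof in Appendix A.7. The same arguments give the baseline for a known cost.

**Corollary 8 (Known cost).** *Fix $\tau\in(0,1)$. Suppose all costs are known to equal $1$, and $N=n\ge D\ln C$ for a large enough $D=D(\tau)$. The optimal loss of a truthful $r$-round mechanism is $\Theta(1+L_r(C))$, with constants depending only on $\tau$.*

Proof in Appendix A.8.

### 3.4 Why the lottery is secret

In [2], provers are made exactly indifferent about delivering and then flip their own coins. The following class extends that design to private costs.

**Definition 5 (Open mechanism).** An *open* mechanism has one round. It collects sealed bids and then publishes its coins $\omega$, a delivery probability $s_i$ for each prover, and a payment rule that depends on the set of deliveries. The provers randomize independently. The mechanism is *incentive compatible* if, at every cost profile and without attacks, bidding truthfully and following $\mathbf s$ is a Nash equilibrium.

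**Theorem 9 (Open mechanisms).** *Every incentive compatible open mechanism has ratio at least $\min\{C,a+1\}/2$.*

Proof in Appendix A.9. The reason is that a prover can be kept indifferent at only countably many values of its cost. At almost every profile the set of workers is therefore public, and the adversary can corrupt it. This is our only lower bound that uses a non-static attack.

## 4 Discussion

Three questions remain open.

- When $1/\tau$ is an integer and $r\ge1/\tau$, we have the upper bound of Theorem 1(b) but do not claim that it is tight.
- Our multi-round mechanisms need $\Omega(\log C)$ provers, and the constant in Theorem 5 is large. Truthful procurement over several rounds in small markets may behave differently.
- Truthfulness protects against unilateral deviations. We do not address coalitions of uncorrupted provers, or one rational prover holding several identities.

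### 4.1 Recommendations to practitioners

**Remark 3. With a comfortable honest majority, use the committee auction.** Take $N=n=100$, $a=33$, $C=10^4$ and true costs equal to $1$. The auction hires $14$ provers and has loss at most $15$. The designated mechanism of [2], which must be told the cost, has loss $10.62$.

**Remark 4. Without a majority, leave time for more attempts.** Take $N=n=100$, $a=50$ and $C=10^6$. With a known cost, the designated mechanism has loss below $21$. With private costs, every voluntary one-round mechanism has ratio at least $500$. In a large market, a second round restores logarithmic loss for every $\tau>1/3$.

**Remark 5. Keep the selection secret.** We model the lottery as ideal. Verifiable random functions [11] and secret leader election [3] are natural tools for implementing it.

## 5 Conclusion

With a known proving cost, any constant honest fraction gives logarithmic loss. Once the price must be learned from the provers, one round requires an honest majority. In large markets, $r$ rounds lower the threshold to $1/(r+1)$, and a dominant-strategy mechanism works at every honest fraction above it.

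## A Section 3 appendices

### A.1 Conventions for the lower bounds

We write $R$ for the ratio of the mechanism under study and assume it is finite. If the mechanism is voluntary without attacks, then $R\ge1$. Indeed, when all costs are $1$ and nobody is corrupted, expected payments cover the expected number of deliveries, and a run with no delivery costs $C$.

Given a *nominal* cost profile $\hat{\mathbf c}$, a prover *conforms* if it follows $\sigma_i(\hat c_i)$. It *quits* if it follows $\sigma_i(\hat c_i)$ until first told to deliver, and then stops for good without delivering. A corrupted prover can do either, whatever its true cost.

### A.2 Proof of Theorem 2

**(a)** Fix the bids of everyone but $i$, and let $p$ be the $(h-1)$-th lowest of them. All bids that put $i$ on the shortlist give the same shortlist, the price $p$ and the same $K$. So no strategy earns more than $\frac K{h-1}\max\{p-c_i,0\}$. The prescribed strategy earns exactly this, because it is shortlisted when $c_i<p$ and not when $c_i>p$.

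At least $h$ provers with cost at most $\bar c$ bid truthfully, so the auction's price satisfies $p\le\bar c$. A fault requires the whole committee to be corrupted. The adversary learns whether a prover is a member only by corrupting it, and given its view the uncorrupted shortlisted provers are exchangeable. Adaptive choices therefore do no better than fixed ones, and the fault probability is at most
$$\binom aK\Big/\binom{h-1}K\le\left(\frac a{h-1}\right)^K.$$
The left side is $0$ if $K=a+1$. Otherwise the right side is at most $p/C$. The loss is thus at most $Kp$ in the first case and $(K+1)p$ in the second, which gives the bound.

For the remaining parts we use two observations. First, in one round, making some provers quit does not change the delivery decisions of the others. Second:

(★) *If provers $1,\dots,h$ have nominal cost at most $y$, the expected total payment when everyone conforms is at most $Ry$.*

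To see this, give provers $h+1,\dots,n$ true cost $1$, corrupt them, and have them conform. Give everyone else their nominal cost. Then $\bar c\le y$.

**(b)** Let $z=C/(4R)$ and $y=z/(4R)$. If $y<1$, then $C<16R^2\le48R^3$, so assume $y\ge1$. Give provers $1,\dots,a$ nominal cost $1$, prover $h$ nominal cost $y$, and all others nominal cost $z$.

By (★) and voluntary participation, a prover of cost $z$ delivers with probability at most $Ry/z=1/4$. Now let the true costs be the nominal ones, and let provers $1,\dots,a$ quit. Here $\bar c\le z$, so the fault probability is at most $Rz/C=1/4$. Hence prover $h$ delivers with probability at least $1/2$.

Lower the cost of prover $h$ to $1$. By playing $\sigma_h(y)$ it can earn at least $(y-1)/2$. By truthfulness, its expected payment at the new profile is at least this much. By (★), that payment is at most $R$. Thus $C/(16R^2)=y\le2R+1\le3R$.

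**(c)** Give provers $1,\dots,h$ nominal cost $1$ and all others nominal cost $\sqrt C$. Let $\pi$ be the probability that an expensive prover delivers. By (★) and voluntary participation, $\pi\sqrt C\le R$.

Now let the true costs be the nominal ones, and let the $h\le a$ cheap provers quit. This gives $(1-\pi)C-B\le R\sqrt C$. Divide by $\sqrt C$ and add the two inequalities to get $2R\ge(C-B)/\sqrt C$.

**(d)** We may assume $R=O(\ln C)$, so $R=o(a)$. Let $z=2R(R+1)$, which is at most $C$ for large $C$. Give provers $1,\dots,h$ nominal cost $1$ and all others nominal cost $z$.

Let $K$ be the number of cheap provers who deliver, and $\pi$ the probability that an expensive one does. By (★) and voluntary participation, $\mathbb E[K]+z\pi\le R$. Markov's inequality gives
$$\Pr[K\le R+1\text{ and no expensive prover delivers}]\ge1-\frac R{R+1}-\frac Rz=\frac1{2(R+1)}.$$
Let the true costs be the nominal ones, and let a uniformly random set of $a$ cheap provers quit. This set contains any fixed set of $K\le R+1$ cheap provers with probability
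$$\prod_{i=0}^{K-1}\frac{a-i}{h-i}\ge\left(\frac{a-R}h\right)^{R+1}.$$
Therefore $Rz\ge\frac C{2(R+1)}\left(\frac{a-R}h\right)^{R+1}$. Taking logarithms,
$$\ln C\le(R+1)\left(\ln\frac\tau{1-\tau}+o(1)\right)+O(\ln\ln C).\qquad\square$$

### A.3 Proof of Lemma 3

**(a)** Fix the protocol's coins and the strategies and coins of everyone but $i$. Outside the pool, $i$ is never paid. All bids that put $i$ in the pool give the same pool, the same $\theta$ and the same pricers. If $i$ is a pricer, it is never paid.

Otherwise the schedule and $i$'s ticket do not depend on its bid, and the ticket lies in at most one offer $(t,p,I)$. If there is no such offer, $i$ is never paid. If there is one, $i$ can affect play before round $t$ only by delivering, which forfeits the offer. So its payoff is at most $\max\{\min\{p,\theta\}-c_i,0\}$ if the others deliver nothing before round $t$, and at most $0$ otherwise.

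The prescribed strategy never has negative payoff, since a truthful pool member has $c_i\le\theta$. When $c_i<\min\{p,\theta\}$, a truthful bid enters the pool and qualifies for the offer. So the prescribed strategy attains the bound.

**(b)** At least $h$ provers outside $A$ have cost at most $\bar c$. If all of them are in the pool, we are done. Otherwise a bid of at most $\bar c$ was left out, so every bid in the pool is at most $\bar c$. At least $h$ of those bids come from outside $A$ and equal the true costs. $\square$

### A.4 Proof of Lemma 4

Fix $t\le r+1$ and a ticket holder $i$, and condition on $\xi_i$. We claim that the probability of no proof before round $t$ is at most $e^{-gQ_t}$.

Let $G'=G\setminus\{i\}$. Consider a shadow run, with the same coins and adversary, in which uncorrupted members of $G'$ never deliver. In that run the ticket of a member of $G'$ affects nothing until its holder is corrupted. So, given the shadow history through round $t-1$, the tickets of the uncorrupted members of $G'$ are independent and uniform. There are at least $g$ of them.

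If the real run has no proof before round $t$, the two runs agree through round $t-1$. None of these tickets can then lie in an interval counted by $Q_t$, since its holder would have delivered. This has probability at most $(1-Q_t)^g\le e^{-gQ_t}$, which proves the claim.

An offer $(t,p,I)$ pays prover $i$ at most $p$, and only if $\xi_i\in I$ and no proof arrived before round $t$. By the claim, this has probability at most $|I|e^{-gQ_t}$. Sum over the offers and the at most $n$ ticket holders. The claim with $t=r+1$ bounds the fault probability. $\square$

### A.5 Proof of Theorem 5

Since $\delta\le1/2$ and $C\ge2$, the assumption on $n$ gives $w+1\le\delta n/4$. The total mass of the offers is $2\ln(C/p_1)/g\le4\ln C/(\delta n)\le1$, so disjoint intervals exist.

Condition on the bids, and let $F$ be the empirical distribution function of the $n$ bids in the pool. The Dvoretzky–Kiefer–Wolfowitz inequality [13] states that, for $w$ independent samples from $F$,
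$$\Pr\Bigl[\sup_x|\hat F(x)-F(x)|>\varepsilon\Bigr]\le2e^{-2w\varepsilon^2}.$$
Call the sample *good* if the supremum is at most $\delta/8$. It is bad with probability at most $1/C$.

For any sample, the expected payments at rung $j$ are at most
$$n\,p_j\,\frac{2x_{j,m}}g=\frac4\delta\,p_j\ln\frac{p_{j+1}}{p_j}\le\frac4\delta\,(p_{j+1}-p_j).\tag{1}$$
A bad sample therefore costs at most $4C/\delta+C$ in expectation. Bad samples contribute at most $4/\delta+1$ to the loss.

**Some rung has honest supply.** Fix a good sample. Lemma 3(b) gives $F(\bar c)\ge\tau$. Hence $\hat F(\bar c)\ge1/(k+1)$ and $p_1\le\bar c$. Let $j^*$ be the largest $j\le k$ with $p_j\le\bar c$, and put $z=p_{j^*}$. Then $\hat F(z)\ge j^*/(k+1)$ and $\hat F(\bar c)\le(j^*+1)/(k+1)$, the latter trivially if $j^*=k$. So
$$F(\bar c)-F(z)\le\frac1{k+1}+\frac\delta4.$$

Let $G$ be the set of ticket holders who bid truthfully and have cost at most $z$. Whatever the final corrupted set is, Lemma 3(b) gives $h$ uncorrupted pool members with cost at most $\bar c$. Removing the pricers and those with bids in $(z,\bar c]$ leaves at least
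$$h-\left(\frac1{k+1}+\frac\delta4\right)n-w=\frac{3\delta n}4-w\ge g+1$$
members of $G$. So Lemma 4 applies.

**Summing the costs.** By (1), the rungs $j<j^*$ contribute at most $4z/\delta$ in total.

For $j\ge j^*$ and $t=(j-1)m+u$, we have $gQ_t=2\ln(p_j/z)+2x_{j,u-1}$. Rung $j$ therefore contributes at most
$$\frac4\delta\,p_j\left(\frac z{p_j}\right)^2\sum_{u=1}^m(x_{j,u}-x_{j,u-1})\,e^{-2x_{j,u-1}}.$$
The first term of the sum is $x_{j,1}\le L_m(C)$. For $u\ge2$ we have $e^{-2x_{j,u-1}}=(1+x_{j,u})^{-2}$, so the other terms add up to at most $\int_0^\infty(1+x)^{-2}\,dx=1$. Since $p_j\ge z$, each such rung contributes at most $4z(1+L_m(C))/\delta$.

The penalty contributes at most $C(z/C)^2\le z$. Using $1\le z\le\bar c$ and adding the bad samples, the ratio is at most
$$\frac{4k(1+L_m(C))}\delta+\frac8\delta+2\le\frac{4k(1+L_m(C))+9}\delta.\qquad\square$$

### A.6 Proof of Lemma 6

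Let $\beta=C^{1/(r+1)}$ and $g=h-1$. Use no pricers. Offer each price $p\in\{1,2,4,\dots\}$ with $p\le\beta^r$ once, with mass $1/g$, in the first round $t\ge1$ such that $p\le\beta^t$. The total mass is at most $(1+\log_2C)/g\le1$.

By Lemma 3(b), Lemma 4 applies with $z=\bar c$. For $1\le t\le r+1$, the number of offers before round $t$ with price at least $\bar c$ is $gQ_t\ge\log_2(\beta^{t-1}/\bar c)-1$. Hence $e^{-gQ_t}\le2^{-gQ_t}\le2\bar c/\beta^{t-1}$.

The prices in round $t$ sum to at most $2\beta^t$, and $n/g\le2/\tau$. The loss is therefore at most
$$\sum_{t=1}^r\frac2\tau\cdot2\beta^t\cdot\frac{2\bar c}{\beta^{t-1}}+C\cdot\frac{2\bar c}{\beta^r}=\left(\frac{8r}\tau+2\right)\beta\,\bar c.\qquad\square$$

### A.7 Proof of Theorem 7

For part (a), put $q=r+1$. In both parts let $\nu=\lfloor n/q\rfloor\ge h$, $m=\lfloor r/q\rfloor$ and $\beta=C^{1/q}$. Choose disjoint groups $G_1,\dots,G_q\subseteq[n]$ of size $\nu$, and let $G_{q+1}$ contain all other provers. Members of $G_j$ have nominal cost $\beta^{j-1}$.

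**Step 1: one execution with two explanations.** Let $j\le q$ and $H\subseteq G_j$ with $|H|=h$. In *scenario* $(j,H)$, the provers in $(G_1\cup\dots\cup G_j)\setminus H$ quit and all others conform. Let $X_{j,H}$ be the total nominal cost of all deliveries, plus $C$ if there are none, divided by $\beta^{j-1}$.

This execution arises when the true costs are the nominal ones and only the quitters are corrupted. There are at most $a$ quitters. The mechanism is voluntary and payments are nonnegative, so the expected protocol cost is at least $\beta^{j-1}\mathbb E[X_{j,H}]$.

The same execution arises when all provers in $[n]$ have true cost $\beta^{j-1}$, the rest have cost $C$, and $[n]\setminus H$ is corrupted. There $\bar c=\beta^{j-1}$. Hence
$$R\ge\mathbb E[X_{j,H}]\qquad\text{for all }j,H.\tag{2}$$

**Step 2: some group gets few rounds.** Let $\omega$ denote the coins of the protocol and of all provers. Consider a *reference run* in which every prover quits. It is not a legal attack and serves only as a coupling. Let $t_i(\omega)$ be the round in which prover $i$ is first told to deliver, or $\infty$ if it never is. For $0\le j\le q$, put
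$$T_j=\min\bigl(\{r+1\}\cup\{t_i:i\in G_{j+1}\cup\dots\cup G_{q+1}\}\bigr).$$
Then $1\le T_0\le\dots\le T_q\le r+1$, so some difference $T_j-T_{j-1}$ is at most $m$. Fix a $j$ for which the event $\mathcal E=\{T_j-T_{j-1}\le m\}$ has probability at least $1/q$.

Fix $\omega\in\mathcal E$. For $1\le u\le m$, let
$$W_u=\{i\in G_j:\ t_i=T_{j-1}+u-1<T_j\}.$$
These sets partition the members of $G_j$ with $t_i<T_j$.

Scenario $(j,H)$ agrees with the reference run up to and including the instructions of the first round in which a conforming prover is told to deliver. If $W_u$ is the first of these sets to meet $H$, then all of $H\cap W_u$ deliver. If none meets $H$, then either a prover of nominal cost at least $\beta^j$ delivers in round $T_j$, or there is a fault, which costs $C\ge\beta^j$. Writing $W_{<u}=W_1\cup\dots\cup W_{u-1}$, we get
$$X_{j,H}\ge\sum_{u=1}^m\mathbf 1[H\cap W_{<u}=\emptyset]\,|H\cap W_u|+\beta\,\mathbf 1[H\cap W_{<m+1}=\emptyset].\tag{3}$$

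In part (a), $m=0$, so $X_{j,H}\ge\beta$ on $\mathcal E$. Then (2) gives $R\ge\beta/q$, as claimed.

**Step 3: few rounds are expensive.** For part (b), choose $H$ uniformly among the $h$-subsets of $G_j$, independently of $\omega$. Since $X_{j,H}\ge0$, by (2) it suffices to show that every $\omega\in\mathcal E$ satisfies
$$\mathbb E_H[X_{j,H}]\ge\frac\tau{2\kappa}\left(\frac{L_m(C)}{2q}-2\right).\tag{4}$$

Let $S_u=|W_1|+\dots+|W_u|$, with $S_0=0$, and let $S^*=\ln\beta/(2\kappa)$. Since $\kappa\ge\ln2$, we have $S^*\le\ln C\le(\nu-h)/2$. So $H$ misses a fixed subset of $G_j$ of size $S\le S^*$ with probability
$$\prod_{i=0}^{S-1}\frac{\nu-h-i}{\nu-i}\ge e^{-\kappa S}.$$
Given that it does, each other member of $G_j$ lies in $H$ with probability at least $h/\nu\ge\tau$.

If $S_m\le S^*$, the last term of (3) has expectation at least $\sqrt\beta\ge\ln C/(2q)\ge L_m(C)/(2q)$. This implies (4), because $\tau<2\kappa$.

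Otherwise let $v\le m$ be the first index with $S_v>S^*$. Put $y_u=\kappa S_u$ and
$$\Phi=\sum_{u=1}^v(y_u-y_{u-1})\,e^{-y_{u-1}}.$$
By (3), $\mathbb E_H[X_{j,H}]\ge\tau\Phi/\kappa$. The first $u$ terms of $\Phi$ sum to at least $y_ue^{-y_{u-1}}$, so $y_u\le\Phi e^{y_{u-1}}$ for $1\le u\le v$. Define $\zeta_u=y_u+\ln(1+\Phi)+2$. Then
$$1+\zeta_u\le\Phi e^{y_{u-1}}+\Phi+3\le3(1+\Phi)\,e^{y_{u-1}}\le e^{\zeta_{u-1}}.$$

Let $\lambda(x)=\ln(1+x)$, so that $\zeta_{u-1}\ge\lambda(\zeta_u)$. We have $\lambda(x)\le x$, and every iterate of $\lambda$ is increasing, concave and zero at zero. Also $\zeta_v\ge y_v>\ln C/(2q)$ and $y_1\le\Phi$. Therefore
$$2\Phi+2\ge\zeta_1\ge\lambda^{(v-1)}(\zeta_v)\ge\lambda^{(m-1)}\!\left(\frac{\ln C}{2q}\right)\ge\frac{L_m(C)}{2q}.$$
This proves (4). $\square$

### A.8 Proofs of Theorem 1 and Corollary 8

**Theorem 1.** All ticket mechanisms are truthful by Lemma 3. Part (a) follows from Lemma 6 and Theorem 7(a), since $r+1\le1/\tau$. Part (b) is Theorem 5.

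For part (c), apply Theorem 7(b) with $q=k$. Here $k\tau<1$ and $\nu-h\ge(1/k-\tau)n-1$. For large enough $D$, this is at least both $2\ln C$ and $(1/k-\tau)n/2$. Hence $\kappa\le\ln(4/(1-k\tau))$, a constant. Combining the resulting bound with $R\ge1$ gives $R=\Omega(1+L_{\lfloor r/k\rfloor}(C))$. $\square$

**Corollary 8.** When $q=1$ and $N=n$, the proof of Theorem 7(b) uses only the profile in which all costs are $1$. It applies because $\nu-h=(1-\tau)n$. Together with $R\ge1$, this gives the lower bound.

For the upper bound, use the ladder's offers with no pricers, a single rung $p_1=1$, $p_2=C$, $m=r$ and $g=h-1$. The total mass is $2\ln C/g\le1$, and Lemma 4 applies with $z=1$. The summation in Appendix A.5 bounds the loss by $\frac{2n}{h-1}(1+L_r(C))+1$. $\square$

### A.9 Proof of Theorem 9

Fix a prover $i$ and the costs of the others. For a bid $b$, let $P_d(b,\omega)$ be its expected payment from the delivery decision $d\in\{0,1\}$ when the others follow the mechanism. Put $\Delta=P_1-P_0$. With cost $z$ and bid $b$, its best expected payoff is
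$$V(b,z)=\mathbb E_\omega\bigl[P_0(b,\omega)+\max\{\Delta(b,\omega)-z,0\}\bigr].$$
The function $U(z)=\sup_bV(b,z)$ is convex. Incentive compatibility gives $U(z)=V(z,z)$, which is finite. It also says that the prescribed delivery decision is optimal for almost every $\omega$.

Suppose that at $c_i=z\in(1,2)$ we have $0<s_i<1$ with positive probability. Then $\Delta(z,\omega)=z$ with positive probability, so the convex function $V(z,\cdot)$ has two distinct subgradients at $z$. Since $U\ge V(z,\cdot)$ with equality at $z$, so does $U$. A convex function has only countably many such points.

By Fubini's theorem, there is thus a profile in $(1,2)^N$ at which, almost surely, every $s_i$ is $0$ or $1$. At this profile $\bar c\le2$.

Let the adversary wait until $\mathbf s$ is published. If at most $a$ provers have $s_i=1$, it corrupts them and causes a fault, which costs at least $C$. Otherwise it does nothing. Each prover with $s_i=1$ has $P_1\ge P_0+c_i\ge1$, so the protocol pays at least $a+1$. The loss is at least $\min\{C,a+1\}$. $\square$
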